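# Sharp sensitivity bounds and spurious directional minima in stochastic control with multiple hitting times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ controlled diffusions with bounded, Lipschitz and uniformly elliptic coefficients, which are absorbed at fixed barriers and change their coefficients at each absorption. We prove that a perturbation of size $\varepsilon$ of the open-loop control, or of the initial state, moves the hitting times on a finite horizon by at most $C\varepsilon\log^{\ell}(1/\varepsilon)$ in mean. Here $\ell$ is the length of the longest path in the graph recording which absorptions change which volatilities. This order is attained whenever those changes are bounded away from zero. We then study a linear–quadratic problem with $n\ge2$ and bounded controls, in which every absorption changes all remaining volatilities. Any control that is optimal for the last survivor and vanishes on absorbed components turns out to be a local minimum along every admissible segment, whatever it does earlier.

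**AMS Classification subjects:** 93E20, 60H10, 49K45, 91G40.

**Keywords or phrases:** stochastic optimal control, multiple default times, convex variations, volatility contagion, financial network.

## 1 Introduction

A standard route to the stochastic maximum principle is to differentiate the cost along a segment $\alpha+\varepsilon(\alpha'-\alpha)$ of admissible controls and to represent the derivative through a backward equation. On a fixed horizon, with smooth data, this works because the state depends smoothly on the control; see [12] for the general theory. In structural models of credit risk, each firm defaults when its state reaches a barrier, so a change of control also changes the default times.

Cordoni and Di Persio [4] introduced a control problem with $n$ such times, occurring in an unknown order, in which the survivors follow new equations after each default. They state a maximum principle and apply it to a linear–quadratic model of a banking system. Their variational argument keeps the default times fixed. We ask how much of that argument can be retained when the default times move.

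For a single exit time, the natural stability estimate is linear. Dokuchaev [5] bounds the $L^1$ distance between exit times by mean exit times. Bouchard, Geiss and Gobet [1] bound the mean remaining exit time of a nondegenerate Itô process by its distance to the boundary. When regimes switch with state-dependent intensities, Nguyen, Yin and Zhu [9] prove that the solution is locally Lipschitz in $L^1$ and differentiable in probability with respect to the initial state, although it need not be differentiable in $L^1$.

With successive hitting times the linear estimate fails. The cause is volatility contagion, which is allowed in [4] and was used in credit modelling by Haworth and Reisinger [7]. Draw an edge $i\to j$ if the default of $i$ can change the volatility of $j$, and let $\ell$ be the largest number of edges in a simple directed path. For fixed barriers and bounded, Lipschitz, uniformly elliptic coefficients, Theorem 2.5 gives the modulus of continuity
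$$\varepsilon\log^{\ell}(1/\varepsilon)$$
for the default times, the state, and bounded regular costs. Theorem 2.8 gives a matching lower bound for the default times, in every network whose volatility jumps are bounded away from zero. Jumps of the drift play no part in the exponent.

We next consider a version of the linear–quadratic problem of [4]. It has $n\ge2$ nodes, controls in $[-1,1]$, and piecewise constant volatilities that change at every default. Take any control that is optimal once a single node is left and, as in [4], is zero on defaulted nodes. By Theorem 3.2, a convex perturbation that first acts after $q\le n-2$ defaults *increases* the cost by an amount of exact order
$$\varepsilon\log^{\,n-1-q}(1/\varepsilon),$$
and no other convex perturbation decreases it. Thus local minimality along all admissible segments puts no restriction on the control in the first $n-1$ stages. No refinement of the backward induction in [4] can extract a condition on those stages from this property alone.

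To the best of our knowledge, both the modulus and these spurious minima are new. They concern open-loop controls on a fixed probability space, as in [4]. They do not exclude optimality conditions obtained by dynamic programming or in a weak formulation, as in [3].

Section 2 describes the model. Section 2.1 proves the upper bound, Section 2.2 the lower bound, and Section 3 treats the linear–quadratic problem.

## 2 The general setting

Fix $T>0$ and write $[n]=\{1,\dots,n\}$. Let $W$ be a standard $n$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. A control $\alpha$ is *admissible* if it is progressively measurable and square integrable, and each $\alpha^i$ takes values in a given closed interval $A^i$. Starting from $x\in(0,\infty)^n$, the state solves
$$dX^i=\mathbf 1_{\{i\notin D(t)\}}\Big(\mu^{i;D(t)}(t,X^i,\alpha^i)\,dt+\sigma^{i;D(t)}(t,X^i,\alpha^i)\,dW^i\Big).\tag{2.1}$$
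Here $\tau^i$ is the first zero of $X^i$, and $D(t)=\{i:\tau^i\le t\}$ is the set of defaulted nodes. We write $\tau_k$ for the minimum of $T$ and the $k$-th smallest default time, with $\tau_0=0$. The cost is
$$J(x,\alpha)=\mathbb E\Big[\int_0^{\tau_n}L^{D(t)}(t,X(t),\alpha(t))\,dt+\sum_{k=1}^nG^k(\tau_k,X(\tau_k))\Big].\tag{2.2}$$

**Assumptions 2.1.** For some $K\ge1$, all coefficients are measurable, are $K$-Lipschitz in $(x,a)$, and satisfy $|\mu^{i;D}|\le K$ and $K^{-1}\le\sigma^{i;D}\le K$.

These assumptions hold throughout. Solving from one default to the next gives a unique strong solution. For convenience we continue the coefficients and controls beyond $T$.

For $i\ne j$, write $i\to j$ if $\sigma^{j;D\cup\{i\}}\not\equiv\sigma^{j;D}$ for some $D\subset[n]\setminus\{i,j\}$. Paths always have distinct vertices, and $\ell\le n-1$ is the largest number of edges in a path.

We compare $X$ with a second solution $\tilde X$, driven by the same $W$, with data $(\tilde x,\tilde\alpha)$. Set
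$$\Delta=\tilde X-X,\qquad \theta_i=\tau^i\wedge\tilde\tau^i\wedge T,\qquad S_i=|\tau^i\wedge T-\tilde\tau^i\wedge T|.$$
Node $i$ is *unmatched* when it has defaulted in exactly one system. Within $[0,T]$, this lasts from $\theta_i$ to $\theta_i+S_i$. We also set
$$\Lambda_k=\int_0^T\mathbf 1_{\{D(t)\neq\tilde D(t),\ |D(t)\cap\tilde D(t)|<k\}}\,dt,$$
so that $|\tau_k-\tilde\tau_k|\le\Lambda_k\le\sum_iS_i$.

We write $\lambda=\log(1/\varepsilon)$, and $\mathbb E_\rho,\mathbb P_\rho$ for conditioning on $\mathcal F_\rho$. Positive constants $c,C$ may change from line to line and never depend on $\varepsilon$.

**Example 2.2.** Let $n=2$, with zero drifts and unit volatilities, except that $\sigma^{2;\{1\}}=2$. Let $\tilde x=x+\varepsilon e_1$. If node 2 is still alive in both systems at $\tilde\tau^1$, then
$$\Delta^2(\tilde\tau^1)=W^2(\tau^1)-W^2(\tilde\tau^1).$$
By the classical formula for the exit law of planar Brownian motion from a half-plane, the right-hand side is Cauchy with scale $\varepsilon$. Its absolute value, truncated at 1, has mean of order $\varepsilon\lambda$. We shall see that each edge of a path contributes one such logarithm.

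We need two standard estimates. The second is a form of the support theorem of Stroock and Varadhan [11].

**Lemma 2.3.** *Let a real Itô process $Z$ start from $r>0$ at a stopping time $\rho$. Suppose that until its first zero $\rho+\zeta$, its drift is bounded by $K$ and its volatility lies in $[K^{-1},K]$.*

*(a) We have $\mathbb P_\rho(\zeta>s)\le Cr/\sqrt s$ for $0<s\le T$, and $\mathbb P_\rho(\zeta>T)\ge c(r\wedge1)$.*

*(b) If $r\le U\le1/(2K^3)$, then $Z$ leaves $(0,U)$ through $U$ with conditional probability at least $cr/U$. The conditional mean time to exit is at most $2K^2rU$.*

*Proof.* After time $t$, the quadratic variation $v$ lies in $[t/K^2,K^2t]$. In the clock $v$, the process lies between $r+B_v-K^3v$ and $r+B_v+K^3v$, where $B$ is a Brownian motion. The probability bounds follow from the first-passage formulas for Brownian motion with drift. For the last claim, $Z(U-Z)$ has drift at most $-K^{-2}+KU\le-1/(2K^2)$. ∎

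**Lemma 2.4.** *Suppose that between stopping times $\rho\le\rho'$ an $\mathbb R^d$-valued Itô process $Z$ has drift bounded by $B$ and covariance with eigenvalues in $[B^{-1},B]$. Let $\psi$ be an $\mathcal F_\rho$-measurable, $B$-Lipschitz path with $\psi(\rho)=Z(\rho)$. Then for $\eta,h>0$,*
$$\mathbb P_\rho\big(|Z-\psi|<\eta\text{ on }[\rho,\rho'\wedge(\rho+h)]\big)\ge c(B,d,\eta,h)>0.$$

*Proof.* Put $g=\eta^2-|Z-\psi|^2$. While $g>0$, the drift of $g^2$ is at least $4(\eta^2-g)/B-Cg\ge-C'g^2$. Hence $e^{C'(t-\rho)}g^2$, stopped at $\rho'$ and at the first zero of $g$, is a submartingale. Since $g\le\eta^2$, with equality at $\rho$, the probability is at least $e^{-C'h}$. ∎

### 2.1 An upper bound

**Theorem 2.5** (Upper bound). *Let Assumptions 2.1 hold, and let*
$$|x-\tilde x|+\Big(\mathbb E\int_0^T|\alpha-\tilde\alpha|^2dt\Big)^{1/2}\le\varepsilon\le\tfrac12.$$
*Let either $q=0$, or $1\le q\le n-1$ and $X=\tilde X$ on $[0,\tau_q]$. Put $\ell_q=\min(\ell,n-1-q)$. For every stopping time $\rho\le T$, with $C=C(K,n,T)$,*
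$$\sum_i\mathbb ES_i+\mathbb E|\Delta(\rho)|\le C\varepsilon\lambda^{\ell_q},\tag{2.3}$$
$$\mathbb E\Lambda_k+\mathbb E|\Delta(\rho\wedge\tau_k\wedge\tilde\tau_k)|\le C\varepsilon\lambda^{k-1-q},\qquad q<k\le n.\tag{2.4}$$
*Suppose also that the $L^D$ are bounded and uniformly Lipschitz in $(x,a)$, and that the $G^k$ are $C^{1,2}$ with bounded derivatives. Then $|J(\tilde x,\tilde\alpha)-J(x,\alpha)|\le C\varepsilon\lambda^{\ell_q}$, where $C$ now depends on the costs too.*

**Remark 2.6.** Several nodes may be unmatched at once, and the two systems may default in different orders. An induction over the stages is therefore awkward. We use instead a backward induction over sets of nodes, stopping when the first member of a set defaults in either system.

*Proof.* **Step 1: a scale of concave functions.** Let $U_1,U_2,\dots$ be independent, with $\mathbb P(U_p>u)=1/u$ for $u\ge1$. Put
$$\varphi_m(r)=\mathbb E\min(1,rU_1\cdots U_m),\qquad m\ge0.$$
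These functions are concave, vanish at zero, and are nondecreasing in $r$ and $m$. In particular they are subadditive. Integration gives
$$\varphi_m(r)=r\sum_{p=0}^m\frac{\log^p(1/r)}{p!},\qquad 0<r\le1,$$
so $\varphi_m(\varepsilon)\le C\varepsilon\lambda^m$.

By Lemma 2.3(a), conditionally on $\mathcal F_{\theta_i}$, the variable $\sqrt{S_i}$ is stochastically dominated by $C|\Delta^i(\theta_i)|U_1$. Using also $S_i\le T$ and $\varphi_m(s)\le Cs^{3/4}$, we get
$$\mathbb E_{\theta_i}\varphi_m(\sqrt{S_i})\le C\varphi_{m+1}(|\Delta^i(\theta_i)|),\qquad \mathbb E_{\theta_i}\varphi_m(S_i)\le C\varphi_0(|\Delta^i(\theta_i)|).\tag{2.5}$$
For $m=0$ these also bound $\mathbb E_{\theta_i}\sqrt{S_i}$ and $\mathbb E_{\theta_i}S_i$.

**Step 2: a node before its first default.** Let $S_i(t)$ be the time in $[0,t]$ during which $i$ is unmatched. Define
$$e(t)^2=|x-\tilde x|^2+\int_0^t|\alpha-\tilde\alpha|^2ds,\qquad I_j(t)=e(t)^2+\sum_{i\to j}S_i(t)+\Big(\sum_iS_i(t)\Big)^2.$$
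Before $\theta_j$, the two drift functions of node $j$ agree unless some node is unmatched. Its two volatility functions agree unless some $i$ with $i\to j$ is unmatched. Itô's isometry and Gronwall's lemma therefore give $\mathbb E|\Delta^j(\rho)|^2\le C\,\mathbb EI_j(\rho)$ for all stopping times $\rho\le\theta_j$.

The concave domination argument of Burkholder and Lenglart [2, 8] now gives
$$\mathbb EF(|\Delta^j(\rho)|^2)\le C\,\mathbb EF(I_j(\rho)),\qquad\rho\le\theta_j,\tag{2.6}$$
for every continuous, concave, nondecreasing $F$ with $F(0)=0$. Indeed, consider $F(z)=z\wedge y$. The claim is trivial if $I_j(0)\ge y$. Otherwise, stopping when $I_j$ reaches $y$ bounds the left-hand side by $C\,\mathbb E[I_j(\rho)\wedge y]+y\,\mathbb P(I_j(\rho)\ge y)$. A general $F$ is a positive mixture of these functions and the identity.

**Step 3: the recursion.** For $j\in P\subset[n]$, put
$$\theta_P=\min_{i\in P}\theta_i,\qquad N(j,P,m)=\mathbb E\varphi_m(|\Delta^j(\theta_P)|).$$
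If $i\in P$, then $S_i(\theta_P)=0$. If $i\notin P$, then $S_i(\theta_P)\le S_i\mathbf 1_{\{\theta_i\le\theta_P\}}$. The event $\{\theta_i\le\theta_P\}$ belongs to $\mathcal F_{\theta_i}$, and on it $\theta_i=\theta_{P\cup\{i\}}$. Apply (2.6) with $F(z)=\varphi_m(\sqrt z)$. Subadditivity, Jensen's inequality and (2.5) yield
$$N(j,P,m)\le C\Big(\varphi_m(\varepsilon)+\sum_{i\notin P,\ i\to j}N(i,P\cup\{i\},m+1)+\sum_{i\notin P}N(i,P\cup\{i\},0)\Big).\tag{2.7}$$

If $|P|>n-q$, then $\theta_P\le\tau_q$, so $N(j,P,m)=0$. Backward induction on $|P|$ gives
$$N(j,P,m)\le C\varphi_{m+n-q-|P|}(\varepsilon),\qquad |P|\le n-q.\tag{2.8}$$
Call $(j,P,m)$ *feasible* if $P$ contains a path of $m$ edges starting at $j$. This forces $m\le\ell$, and it makes every triple on the right of (2.7) feasible. The same induction gives
$$N(j,P,m)\le C\varphi_\ell(\varepsilon)\quad\text{for feasible triples.}\tag{2.9}$$

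**Step 4: proof of (2.3).** By (2.5), $\mathbb ES_j\le CN(j,\{j\},0)$. By (2.6) with $F(z)=\sqrt z$,
$$\mathbb E|\Delta^j(\rho\wedge\theta_j)|\le C\Big(\varepsilon+\sum_{i\to j}N(i,\{i,j\},1)+\sum_{i\ne j}N(i,\{i,j\},0)\Big).$$
All these terms are at most $C\varepsilon\lambda^{\ell_q}$, by (2.8) and (2.9). Between $\theta_j$ and $T$ we have $|\Delta^j|=X^j+\tilde X^j$. This process has drift bounded by $K$, and it vanishes once both copies have defaulted. Hence
$$\mathbb E|\Delta^j(\rho)|\le\mathbb E|\Delta^j(\rho\wedge\theta_j)|+K\,\mathbb ES_j,$$
which proves (2.3).

**Step 5: proof of (2.4).** Suppose that $t$ contributes to $\Lambda_k$. Choose $P$ of size $n-k+1$, disjoint from $D(t)\cap\tilde D(t)$ and containing an unmatched node. A member of $P$ with the smallest $\theta_i$ is then unmatched at $t$. Therefore
$$\Lambda_k\le\sum_{|P|=n-k+1}\ \sum_{i\in P}S_i\mathbf 1_{\{\theta_i=\theta_P\}}.$$
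By (2.5) and Step 3, $\Lambda_k=0$ for $k\le q$, while for $k>q$,
$$\mathbb E\Lambda_k\le C\varphi_{k-1-q}(\varepsilon),\qquad \mathbb E\sqrt{\Lambda_k}\le C\varphi_{k-q}(\varepsilon).$$
Step 2 also applies to the whole vector $\Delta$ on $[0,T]$, with $e(t)^2+\int_0^t\mathbf 1_{\{D\ne\tilde D\}}ds$ in place of $I_j(t)$. Before $\tau_k\wedge\tilde\tau_k$, the condition $D\ne\tilde D$ implies $|D\cap\tilde D|<k-1$. Thus
$$\mathbb E|\Delta(\rho\wedge\tau_k\wedge\tilde\tau_k)|\le C\big(\varepsilon+\mathbb E\sqrt{\Lambda_{k-1}}\big),$$
and (2.4) follows.

Finally, the running costs differ by at most $C(|\Delta|+|\alpha-\tilde\alpha|+\mathbf 1_{\{D\ne\tilde D\}})$. Compare the two values of $G^k$ at $\tau_k\wedge\tilde\tau_k$, and apply Itô's formula from there. Their expectations differ by at most $C\,\mathbb E[|\Delta(\tau_k\wedge\tilde\tau_k)|+\Lambda_k]$. The bound on $J$ now follows from (2.3). ∎

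### 2.2 A matching lower bound

**Assumptions 2.7.** Whenever $i\to j$, we have $|\sigma^{j;D\cup\{i\}}-\sigma^{j;D}|\ge K^{-1}$ everywhere, for all $D\subset[n]\setminus\{i,j\}$.

For a suitable $K$, this covers all models with $\sigma^{j;D}=\sigma^j(t,x,a)\big(1+\sum_{i\in D}w_{ij}\big)$ and $w_{ij}\ge0$. In particular every directed graph without loops occurs.

**Theorem 2.8** (Lower bound). *Let Assumptions 2.1 and 2.7 hold, and let $i_0\to\dots\to i_m$ be a path. Fix $x$ and an admissible $\alpha$. Consider either of the following perturbations:*

*(a) $\tilde x=x+\varepsilon e_{i_0}$ and $\tilde\alpha=\alpha$;*

*(b) $\tilde x=x$ and $\tilde\alpha=\alpha+\varepsilon e_{i_0}$, provided that $\tilde\alpha$ is admissible, $\mu^{i_0;\emptyset}(t,y,a)=b(t,y)+a$, and $\sigma^{i_0;\emptyset}$ does not depend on $a$.*

*Then there is $c>0$ such that, for all small $\varepsilon$,*
$$\mathbb P\big(\tau^{i_m}\le T-c,\ \tilde\tau^{i_m}>T\big)\ge c\,\varepsilon\lambda^m.$$
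*In particular, for a longest path, $\mathbb ES_{i_\ell}$ has exact order $\varepsilon\lambda^\ell$.*

**Remark 2.9.** The bound on $J$ is sharp too. Let $j=i_\ell$ and $A^i=[-2,2]$, and take $L^D=(1-a^j)^2\mathbf 1_{\{j\notin D\}}$ and $G^k=0$. The control $\alpha(t)=e_j\mathbf 1_{\{t<\tau^j\}}$ has cost zero, so it is optimal. By Theorem 2.8, the perturbed cost is at least $c\varepsilon\lambda^\ell$.

The proof carries a discrepancy along the path, one edge at a time. For $i\notin D$, $\delta>0$ and $M\ge1$, let $\Gamma(D,i,\delta,M)\in\mathcal F_{\theta_i}$ be the event that $\theta_i\le T-1/M$ and that, at time $\theta_i$:

- the nodes of $D$ have defaulted in both systems;
- $X^l,\tilde X^l\in[1/M,M]$ for all $l\notin D\cup\{i\}$;
- $\delta/M\le|\Delta^i|$ and $|\Delta|\le M\delta$.

Let $\Gamma^+(D,i,\delta,M)$ be its intersection with $\{\Delta^i(\theta_i)>0\}$. In the next two lemmas, Assumptions 2.7 hold and $\max_l|\alpha^l-\tilde\alpha^l|\le\varepsilon$ pointwise.

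**Lemma 2.10.** *For every $M$ there are $M'\ge1$ and $c\in(0,1)$, depending only on $M,K,n,T$, with the following property. Let $i\to j$ with $i,j\notin D$, and let $\max(\delta,\varepsilon/c)\le u\le c$. Then, on $\Gamma(D,i,\delta,M)$,*
$$\mathbb P_{\theta_i}\Big(\Gamma^+(D\cup\{i\},j,u,M')\cap\{S_i\ge u^2/2\}\Big)\ge c\,\frac\delta u.$$

*Proof.* The constants below are chosen first. The quantities $u$ and $\varepsilon/u$ are then taken small in terms of them. By Doob's inequality, the pair $\mathbf X=(X,\tilde X)$ satisfies
$$\mathbb E_\rho\sup_{\rho\le t\le\rho'}|\mathbf X(t)-\mathbf X(\rho)|^2\le C\,\mathbb E_\rho(\rho'-\rho)\tag{2.10}$$
for stopping times $\rho\le\rho'\le\rho+1$. Let $Z$ be the copy of node $i$ that is alive at $\theta_i$, so that $\delta/M\le Z(\theta_i)\le M\delta$.

**Step 1: $Z$ moves away from the barrier.** Let $\zeta_1$ be its exit time from $(0,Mu)$ after $\theta_i$. Lemma 2.3(b) gives
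$$\mathbb P_{\theta_i}(Z(\zeta_1)=Mu)\ge2c_1\delta/u,\qquad\mathbb E_{\theta_i}(\zeta_1-\theta_i)\le C\delta u.$$
Suppose $Ru\le1$. By Markov's inequality and (2.10), outside an event of conditional probability $C\delta/(R^2u)$, we have $\zeta_1-\theta_i\le R^2u^2$ and $\mathbf X$ moves by at most $Ru$ on $[\theta_i,\zeta_1]$.

Fix $R$ with $C/R^2\le c_1$. With conditional probability at least $c_1\delta/u$, both bounds hold and $Z(\zeta_1)=Mu$. On this event $|\Delta(\zeta_1)|\le Cu$ and, for small $u$, no other default has occurred.

**Step 2: the discrepancy passes to $j$.** Let $\zeta_2$ be the first time after $\zeta_1$ at which $Z=0$ or $|\mathbf X-\mathbf X(\zeta_1)|=R'u$, with $R'$ to be fixed. For small $u$, the two default sets are $D$ and $D\cup\{i\}$, in some order, until $\zeta_2$. The volatility of $\Delta^j$ therefore has absolute value at least
$$K^{-1}-K(|\Delta^j|+\varepsilon)\ge(2K)^{-1}.$$
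Since $W^i$ and $W^j$ are independent, Lemma 2.4 applies to $u^{-1}(Z,\Delta^j)(\zeta_1+u^2t)$, with constants independent of $R'$.

Use radius $1/2$ and the piecewise linear path that reaches $(M,2)$ at $t=1/2$ and $(-1,2)$ at $t=1$. The tube event has conditional probability at least some $2c_2>0$. By (2.10), we can fix $R'$ so that $\mathbf X$ moves by $R'u$ within time $u^2$ with conditional probability at most $c_2$.

On the remaining part of the tube event, $Z$ cannot vanish in the first half of the interval and must vanish in the second. Thus, with conditional probability at least $c_2$,
$$Z(\zeta_2)=0,\qquad u^2/2\le\zeta_2-\zeta_1\le u^2,\qquad\Delta^j(\zeta_2)\ge\tfrac32u,\qquad|\Delta(\zeta_2)|\le Cu.$$

**Step 3: $j$ reaches the barrier.** Both default sets now equal $D\cup\{i\}$. For small $u$, we have $\zeta_2\le T-1/(2M)$, and all surviving coordinates lie in $[1/(2M),2M]$. Put $h=1/(4M)$. Let $\zeta_3$ be the minimum of $\zeta_2+h$ and the next default time in either system.

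Apply Lemma 2.4, with radius $1/(4M)$, to the surviving coordinates of $X$. Choose the path that takes coordinate $j$ linearly to $-1$ in time $h$ and keeps the others fixed. The tube event has conditional probability at least some $2c_3>0$.

On $[\zeta_2,\zeta_3]$, each surviving $\Delta^l$ solves a scalar linear equation with coefficients bounded by $K$ and forcing terms bounded by $K\varepsilon$. Hence
$$\Delta^l=\Delta^l(\zeta_2)\,\mathcal E^l+r^l,\qquad\mathbb E_{\zeta_2}\sup_{[\zeta_2,\zeta_3]}\Big(\mathcal E^l+\frac1{\mathcal E^l}+\frac{|r^l|}\varepsilon\Big)\le C,\tag{2.11}$$
where $\mathcal E^l$ is a positive stochastic exponential. Fix $R''$ so that all these suprema are at most $R''$ with conditional probability at least $1-c_3$. If $\varepsilon/u\le1/(2R''^2)$, we then have $\Delta^j\ge u/R''$ and $|\Delta|\le Cu$ throughout the interval.

Intersect this with the tube event. The other survivors stay away from zero in both systems, $\tilde X^j>X^j$, and $X^j$ must vanish before $\zeta_2+h$. So $\zeta_3=\theta_j$, and $\Gamma^+(D\cup\{i\},j,u,M')$ holds for a suitable $M'$. The three steps together have conditional probability at least $c_1c_2c_3\delta/u$. ∎

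**Lemma 2.11.** *Let $i_0\to\dots\to i_m$ be a path disjoint from $D$, with $m\ge1$. Suppose that $\mathbb P(\Gamma(D,i_0,\varepsilon,M))\ge p>0$, with $M$ and $p$ independent of $\varepsilon$. For small $\varepsilon$, the following hold together with probability at least $c\varepsilon\lambda^m$:*

- *$\tau^{i_m}\le T-c$ and $\tilde\tau^{i_m}>T$;*
- *the nodes of $D\cup\{i_0,\dots,i_{m-1}\}$ have defaulted in both systems by time $\tau^{i_m}$.*

*Proof.* Iterating Lemma 2.10 gives constants $M_1,\dots,M_m$ and a common $c_0$. Fix $B>\max_kM_k^2$. Let $\mathcal U$ be the set of integer powers of $B$ in $[\varepsilon/c_0,c_0]$, so that $|\mathcal U|\ge c\lambda$. For $u_1\le\dots\le u_m$ in $\mathcal U$, consider
$$\Gamma(D,i_0,\varepsilon,M)\cap\bigcap_{k=1}^m\Gamma^+\big(D\cup\{i_0,\dots,i_{k-1}\},i_k,u_k,M_k\big).\tag{2.12}$$
By successive conditioning, its probability is at least
$$p\,c_0^m\,\frac{\varepsilon}{u_1}\frac{u_1}{u_2}\cdots\frac{u_{m-1}}{u_m}=p\,c_0^m\frac\varepsilon{u_m}.$$
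On this event, Lemma 2.3(a) shows that $\tilde X^{i_m}$ survives past $T$ with conditional probability at least $cu_m$. Each sequence thus contributes at least $c\varepsilon$.

The events (2.12) are disjoint, because $\Delta^{i_k}(\theta_{i_k})\in[u_k/M_k,M_ku_k]$ determines $u_k$. There are at least $|\mathcal U|^m/m!$ sequences, which proves the claim. ∎

*Proof of Theorem 2.8.* Until the first default in either system, $\Delta^l=0$ for $l\ne i_0$. Moreover,
$$\Delta^{i_0}(t)=\varepsilon\mathcal E(t)\ \text{ in case (a)},\qquad\Delta^{i_0}(t)=\varepsilon\mathcal E(t)\int_0^t\frac{ds}{\mathcal E(s)}\ \text{ in case (b)},$$
with $\mathcal E$ as in (2.11). Argue as in Step 3 above, starting at time zero. Use a narrow tube that takes $X^{i_0}$ linearly to $-1$ in time $T/2$ and keeps the other coordinates fixed. In this tube $\theta_{i_0}$ is also bounded away from zero. In both cases we obtain $\mathbb P(\Gamma^+(\emptyset,i_0,\varepsilon,M))\ge p>0$. Apply Lemma 2.11 if $m\ge1$, and Lemma 2.3(a) if $m=0$. The last assertion follows from (2.3). ∎

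## 3 The linear–quadratic problem

Let $n\ge2$ and $A^i=[-1,1]$. Each surviving node follows
$$dX^i=\alpha^i\,dt+\sigma^{i;D(t)}\,dW^i,\tag{3.1}$$
where the $\sigma^{i;D}$ are positive constants. We assume that $\sigma^{j;D\cup\{i\}}\ne\sigma^{j;D}$ for all $D$ and all distinct $i,j\notin D$. Assumptions 2.1 and 2.7 then hold, and the graph is complete.

Given weights $\gamma_i>0$, put $Q_i(y)=\gamma_iy^2/2$ and $Q(x)=\sum_iQ_i(x^i)$. In (2.2) we take
$$L^D(x,a)=Q(x)+\frac12\sum_{i\notin D}(a^i)^2,\qquad G^k=Q.\tag{3.2}$$
These are the quadratic costs of [4, Section 3], with barriers at zero and fixed weights. We fix $x$ and write $J(\alpha)$.

We first solve the last stage. Let
$$H(p)=\min_{|a|\le1}\big(ap+a^2/2\big).$$
This function is 1-Lipschitz. The minimizer is $-\Pi(p)$, where $\Pi$ is the projection onto $[-1,1]$.

**Lemma 3.1.** *Fix $j$, and let $\sigma=\sigma^{j;[n]\setminus\{j\}}$. The equation*
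$$V_t+\tfrac12\sigma^2V_{yy}+H(V_y)+Q_j=0,\qquad V(t,0)=0,\qquad V(T,\cdot)=Q_j,\tag{3.3}$$
*has a solution $V=V^j\in C^{1,2}([0,T)\times(0,\infty))$, with $V$ and $V_y$ continuous up to the boundary. It satisfies $|V_y|\le C(1+y)$ and $|V_{yy}|\le C$. For each $s\in(0,T]$,*
$$\inf\{V_y(t,y):t\le T-s,\ y\ge0\}>0.\tag{3.4}$$

*Proof.* Let $p_s$ be the centred Gaussian density of variance $\sigma^2s$. Let $P_sg$ be its convolution with the odd extension of $g$. Starting from zero, iterate
$$V^{(k+1)}(t)=P_{T-t}Q_j+\int_t^TP_{s-t}\big[Q_j+H(V^{(k)}_y(s))\big]ds.$$
The terms containing $Q_j$ have first derivative $O(1+y)$ and bounded second derivative. In the norm $\sup_y|g(y)|/(1+y)$, the operator $\partial_yP_s$ is bounded by $Cs^{-1/2}$. This singularity is integrable, so the usual Volterra iteration shows that $V^{(k)}_y$ converges in that norm, uniformly in $t$.

For Lipschitz $g$ and $y>0$,
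$$|\partial_{yy}P_sg(y)|\le2|g(0)|\,|p_s'(y)|+Cs^{-1/2}\operatorname{Lip}(g),\qquad\int_0^\infty|p'_s(y)|\,ds=\sigma^{-2}.$$
The Lipschitz constants $l_k(t)$ of $V_y^{(k)}(t,\cdot)$ thus satisfy
$$l_{k+1}(t)\le C+C\int_t^T(s-t)^{-1/2}l_k(s)\,ds,$$
so they are uniformly bounded. The limit solves a heat equation whose source is continuous and locally Lipschitz in $y$. It is therefore classical in the interior [6, Chapter 1].

Set
$$\hat a_j=-\Pi(V_y),\qquad\Xi_j(t,y,a)=aV_y+\tfrac12a^2-H(V_y).$$
By strong convexity,
$$\Xi_j(t,y,a)\ge\tfrac12\big(a-\hat a_j(t,y)\big)^2\quad\text{for }|a|\le1,\qquad\Xi_j(t,y,\hat a_j(t,y))=0.\tag{3.5}$$
Itô's formula shows that the cost of any control for the single node $j$, started at $(t,y)$, is $V(t,y)$ plus the expected integral of $\Xi_j$ until default or $T$. Hence $V$ is the value function, and the Lipschitz feedback $\hat a_j$ is optimal.

To prove (3.4), let $t\le T-s$ and $0<h\le1$. Let $Z'$ be the optimal state from $(t,y+h)$. Use the same control process from $(t,y)$, obtaining a state $Z$ with default time $\zeta$. Then $Z'=Z+h$ until $\zeta$, and the running cost of $Z$ is no larger than that of $Z'$. Comparing terminal costs,
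$$V(t,y+h)-V(t,y)\ge\gamma_jh\,\mathbb EZ(T)+\tfrac12\gamma_j\,\mathbb E\big[Z'(T)^2;\ \zeta\le T-s/2\big].$$
Now compare with absorbed Brownian motions of drift $\pm1$. If $y\ge1$, then $\mathbb EZ(T)\ge c$. If $y\le1$, then $\mathbb P(\zeta\le T-s/2)\ge c$. On that event, the reflection formula for the absorbed density gives $\mathbb E_\zeta Z'(T)^2\ge ch$. In both cases the difference is at least $ch$, with $c$ independent of $t,y,h$. ∎

Let $\mathcal S$ be the set of admissible controls that satisfy, almost everywhere,
$$\alpha^i(t)=0\ \text{ if }i\in D(t),\qquad\alpha^j(t)=\hat a_j(t,X^j(t))\ \text{ if }j\text{ is the only survivor}.$$
The first condition is the convention of [4]. Neither condition restricts the controls of the survivors before $\tau_{n-1}$.

**Theorem 3.2** (Spurious directional minima). *Consider the problem (3.1)–(3.2). Let $\alpha\in\mathcal S$, let $\alpha'$ be any admissible control, and put $\alpha^\varepsilon=\alpha+\varepsilon(\alpha'-\alpha)$. Let $q$ be the least $k$ for which*
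$$\big\{(t,\omega):t\le T,\ |D(t)|=k,\ \alpha'^{\,i}(t)\ne\alpha^i(t)\text{ for some }i\notin D(t)\big\}$$
*has positive measure, and put $q=n$ if there is none.*

*(i) If $q\ge n-1$, then $J(\alpha^\varepsilon)\ge J(\alpha)$ for all $\varepsilon\in[0,1]$.*

*(ii) If $q\le n-2$, there are $c,C,\varepsilon_0>0$, which may depend on $\alpha$ and $\alpha'$, such that*
$$c\,\varepsilon\lambda^{n-1-q}\le J(\alpha^\varepsilon)-J(\alpha)\le C\,\varepsilon\lambda^{n-1-q},\qquad0<\varepsilon\le\varepsilon_0.$$

*Any optimal control, once set to zero on defaulted nodes, belongs to $\mathcal S$. For every $x$, the set $\mathcal S$ also contains controls that are not optimal.*

**Remark 3.3.** In case (ii) the directional derivative is $+\infty$, so no square integrable adjoint process represents it. The perturbation may well improve the early stages, but the loss it causes in the last stage is of larger order. Since $\varepsilon_0$ depends on the direction, we do not claim local minimality in a norm.

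*Proof.* Write $\tilde\alpha=\alpha^\varepsilon$. Pathwise uniqueness gives $\tilde X=X$ on $[0,\tau_q]$.

**Step 1: separating the last stage.** Put $\mathcal V(t,x)=\sum_jV^j(t,x^j)$ and
$$\Phi(\alpha)=\mathbb E\Big[\int_0^{\tau_{n-1}}L^{D(t)}\,dt+\sum_{k=1}^{n-1}Q(X(\tau_k))+\mathcal V(\tau_{n-1},X(\tau_{n-1}))\Big],$$
$$\mathcal R(\alpha)=\sum_j\mathbb E\int_0^T\mathbf 1_{\{D(t)=[n]\setminus\{j\}\}}\,\Xi_j(t,X^j,\alpha^j)\,dt.$$
Itô's formula in the last stage, together with $\mathcal V(T,\cdot)=Q$, gives $J=\Phi+\mathcal R$. By (3.5), $\mathcal R\ge0$, with equality exactly when the last survivor uses $\hat a_j$. The term $\Phi$ depends only on the survivors' controls before $\tau_{n-1}$. This proves (i) and the assertion about optimal controls. In Steps 2–4 we assume $q\le n-2$.

**Step 2: the early stages.** Put
$$w=1+\sup_{[0,T]}|X|+\sup_{[0,T]}|\tilde X|,\qquad\rho_k=\tau_k\wedge\tilde\tau_k.$$
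The processes $Q(X(t))$ and $\int_0^tL^{D(s)}ds+\mathcal V(t,X(t))$ have drifts bounded by $Cw$. For the second process this follows from Lemma 3.1, since $Q$ cancels by (3.3). The same holds for $\tilde X$. Compare the two systems at the times $\rho_k$, and use these drift bounds afterwards. We obtain $|\Phi(\tilde\alpha)-\Phi(\alpha)|\le C\,\mathbb E[wY]$, where
$$Y=\varepsilon+\Lambda_{n-1}+\sum_{k=1}^{n-1}|\Delta(\rho_k)|+\int_0^T|\Delta(t\wedge\rho_{n-1})|\,dt.$$
By (2.4) with $k=n-1$, we have $\mathbb EY\le C\varepsilon\lambda^{n-2-q}$. Also $Y\le Cw$, and $w$ has Gaussian tails uniformly in $\varepsilon$, by the exponential martingale inequality [10, Chapter IV]. Splitting at $w=C_1\sqrt\lambda$, with $C_1$ large, gives
$$|\Phi(\tilde\alpha)-\Phi(\alpha)|+\mathbb E[w\Lambda_{n-1}]\le C\varepsilon\lambda^{n-q-3/2}.\tag{3.6}$$

**Step 3: a lower bound for the last stage.** Put
$$\xi^l(t)=\int_0^{t\wedge\tau^l}(\alpha'^{\,l}-\alpha^l)\,ds.$$
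Each $\xi^l$ is 2-Lipschitz, and $\Delta=\varepsilon\xi$ up to $\rho_{q+1}$.

By the definition of $q$, there are a set $D$ of size $q$, a node $i\notin D$ and a rational $t_0<T$ with $\mathbb P(D(t_0)=D,\ \xi^i(t_0)\ne0)>0$. Otherwise, by continuity, every surviving $\xi^i$ would vanish throughout the stage with $q$ defaults. For large $M$, therefore, the event
$$\big\{D(t_0)=D,\ \ |\xi^i(t_0)|\ge1/M,\ \ X^l\in[1/M,M]\text{ on }[0,t_0]\text{ for all }l\notin D\big\}$$
has positive probability.

Let $h=\min(1/(4M),(T-t_0)/2)$. By Lemma 2.4, on a subevent of positive probability, $X^i$ reaches zero before $t_0+h$ while the other survivors stay in $[1/(2M),2M]$. This subevent does not depend on $\varepsilon$. On it, for small $\varepsilon$,
$$\rho_{q+1}=\theta_i\in(t_0,t_0+h],\qquad|\Delta^i(\theta_i)|\ge\frac\varepsilon{2M},\qquad|\Delta(\theta_i)|\le C\varepsilon.$$
Thus $\mathbb P(\Gamma(D,i,2\varepsilon,M'))\ge p>0$ for fixed $M'$ and $p$.

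Order the nodes outside $D$ as $i=i_0,\dots,i_m=j$, where $m=n-1-q$. Apply Lemma 2.11 with $2\varepsilon$ in place of $\varepsilon$. With probability at least $c\varepsilon\lambda^m$, all nodes of $X$ have defaulted by $T-c$, while $j$ is the only survivor of $\tilde X$ throughout $[T-c,T]$.

On this event $\alpha^j=0$ on $[T-c,T-c/2]$, so $|\tilde\alpha^j|\le\varepsilon$ there. On the same interval $\hat a_j\le-c'<0$, by (3.4). Hence (3.5) gives
$$\mathcal R(\tilde\alpha)\ge c\,\varepsilon\lambda^{n-1-q}.\tag{3.7}$$

**Step 4: an upper bound for the last stage.** Suppose that $j$ is the only survivor of $\tilde X$ at time $t$, and write $\tilde\Xi=\Xi_j(t,\tilde X^j,\tilde\alpha^j)$. There are three cases.

- If $D(t)=\tilde D(t)$, then $\Xi_j(t,X^j,\alpha^j)=0$, so $\tilde\Xi\le C(|\Delta|+\varepsilon w)$.
- If $D(t)=[n]$, then $j$ is unmatched and $\tilde X^j=|\Delta|$, so $\tilde\Xi\le C(1+|\Delta|)$.
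- Otherwise $t$ contributes to $\Lambda_{n-1}$, and $\tilde\Xi\le Cw$.

By (2.3) and (3.6),
$$\mathcal R(\tilde\alpha)\le C\Big(\varepsilon+\int_0^T\mathbb E|\Delta(t)|\,dt+\sum_j\mathbb ES_j+\mathbb E[w\Lambda_{n-1}]\Big)\le C\varepsilon\lambda^{n-1-q}.$$
Since $\mathcal R(\alpha)=0$, and (3.6) is of smaller order than (3.7), this proves (ii).

**Step 5: controls in $\mathcal S$ that are not optimal.** Let $\alpha^{(0)}\in\mathcal S$ vanish before $\tau_{n-1}$. Define $\alpha^{(h)}\in\mathcal S$ in the same way, except that, before $\tau^1\wedge\tau_{n-1}$, node 1 uses $+1$ on $[0,h)$ and $-1$ on $[h,2h)$. Outside an event of probability $O(e^{-c/h})$, neither system has a default by time $2h$. The states then differ by at most $h$ before $2h$ and coincide afterwards. The extra control cost is $h$, so
$$J(\alpha^{(h)})-J(\alpha^{(0)})=h+O(h^2)>0$$
for small $h$. ∎

**Remark 3.4.** The gap to optimality within $\mathcal S$ can be arbitrarily large. Let $\alpha^\pm\in\mathcal S$ equal $\pm1$ on all survivors before $\tau_{n-1}$, and let $x=(r,\dots,r)$. As $r\to\infty$, defaults have probability $O(e^{-cr^2})$, and a direct computation gives
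$$J(\alpha^+)-J(\alpha^-)=r\,(T^2+2nT)\sum_i\gamma_i+o(1).$$

**Remark 3.5.** Theorem 3.2 uses the convention that controls vanish after default. For $n\ge3$, a similar conclusion holds for another quadratic cost with no such convention. Keep (3.1), and take
$$L^D(a)=\sum_{i\notin D}\big(a^i-(-1)^{|D|}\big)^2,\qquad G^k=0.$$
Let $\alpha^i=(-1)^{|D(t)|}$ on the survivors whenever $|D(t)|\ge n-2$, and let $\alpha$ be arbitrary otherwise. Split the cost at $\tau_{n-2}$. The late part is nonnegative and vanishes at $\alpha$. If $q\ge n-2$, the early part is unchanged. If $q\le n-3$, it changes by at most $C(\varepsilon+\mathbb E\Lambda_{n-2})\le C\varepsilon\lambda^{n-3-q}$.

In the latter case, start from the event $\Gamma$ built in Step 3, whose construction does not use $\alpha\in\mathcal S$. In (2.12), take $m=n-1-q$, fix $u_m=c_0$, and sum over $u_1,\dots,u_{m-1}$. Lemma 2.10 lets us also require $S_{i_{m-1}}\ge c_0^2/2$. The resulting event has probability at least $c\varepsilon\lambda^{n-2-q}$.

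While $i_{m-1}$ is unmatched, one system has $n-2$ defaults and the other has $n-1$, and $i_m$ is alive in both. The perturbed system then pays at least $(2-2\varepsilon)^2$ per unit time. Its late cost is thus at least $c\varepsilon\lambda^{n-2-q}$, which dominates the change in the early part. So $\alpha$ is again a local minimum along every admissible segment.
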